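\documentclass[11pt,letterpaper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\var}{{\rm Var}\mspace{1mu}}

\begin{document}
\title{A direct proof of the bootstrap error bound\\ for branching linear recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterates of the branching recursion
$$R^{(k)}\stackrel{\mathcal D}{=}\sum_{r=1}^{N}C_rR^{(k-1)}_r+Q$$
can be simulated approximately by repeatedly resampling a pool of $m$ values. Chen and Olvera-Cravioto proved, under moment conditions, that the expected Kantorovich-Rubinstein error of the $k$th pool is at most $K_\alpha m^{-1+1/\alpha}\sum_{i=0}^k\rho_1^i$, where $1<\alpha<2$ and $\rho_1=E[\sum_{r=1}^N|C_r|]$. Their proof couples each pool with an exact i.i.d.\ sample, and draws on separate results about empirical distributions and about moments of weighted branching processes. We give a short, self-contained proof under the same hypotheses. It constructs neither the exact sample nor the branching process, and it controls the resampling error using only the mean and variance of a binomial count. The constant $K_\alpha$ is explicit and does not depend on $k$ or $m$.
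\end{abstract}

\section{Introduction}

The limiting cost of Quicksort \cite{Rosler} and the PageRank of a typical node in a large graph \cite{JO10} are both described by stochastic fixed-point equations of branching type. In each case the relevant solution is approached by iterating
\begin{equation}\label{eq:recursion}
R^{(k)}\stackrel{\mathcal D}{=}\sum_{r=1}^{N}C_rR^{(k-1)}_r+Q,\qquad R^{(0)}\stackrel{\mathcal D}{=}Q.
\end{equation}
Here $N$ takes values in $\{0,1,2,\dots\}$, the variables $Q,C_1,C_2,\dots$ are real, and the $R_r^{(k-1)}$ are i.i.d.\ copies of $R^{(k-1)}$ that are independent of the \emph{branching vector} $(Q,N,C_1,C_2,\dots)$. The components of this vector may be arbitrarily dependent. We write $F_k$ for the distribution function of $R^{(k)}$, and set $\rho_s=E[\sum_{r=1}^N|C_r|^s]$.

When $E[N]>1$, the cost of sampling directly from \eqref{eq:recursion} grows exponentially in $k$. Chen and Olvera-Cravioto \cite{CO} studied a bootstrap algorithm that keeps only $m$ values at each level. Their main result \cite[Theorem 4.3]{CO} is that the empirical distribution function $\hat F_{k,m}$ of the values at level $k$ satisfies
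\begin{equation}\label{eq:goal}
E\left[d_1(\hat F_{k,m},F_k)\right]\le K_\alpha m^{-1+1/\alpha}\sum_{i=0}^k\rho_1^i,
\end{equation}
where $d_1$ is the Kantorovich-Rubinstein distance and the hypotheses are those of Proposition~\ref{P.moments} below.

The proof in \cite{CO} rebuilds each step of the algorithm from quantile functions and an array of uniform variables, so as to couple the pool with $m$ exact independent copies of $R^{(k)}$. The error of this second sample is bounded by a proposition whose proof is referred to \cite{BGM}. The moments required by that proposition come from expanding $R^{(k)}$ over the generations of a weighted branching process and applying \cite[Lemma 4.4]{JO12}. Olvera-Cravioto \cite{Olvera} later extended the convergence to nonlinear recursions and to Wasserstein distances of higher order. As far as we know, comparison with an exact i.i.d.\ sample has remained the standard route to such bounds; see, e.g., the analysis of the related Nanbu scheme in \cite{BP}.

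We prove \eqref{eq:goal} without a second sample. Given the previous pool, the number of new values in a fixed half-line is binomial. Its success probability $q$ is random and differs from the true probability $p$. If $q\le p$, its fluctuations are already controlled by $p$. If $q>p$, we multiply the observed proportion by $p/q$. This brings the fluctuations under the same control, at a cost of exactly $q-p$, which is the bias that has to be paid in any case. Integrating over half-lines gives a one-step recursion for the error, and \eqref{eq:goal} follows. The only tail information needed is a moment of $R^{(k)}$ of order less than two, which can be read directly from \eqref{eq:recursion}.

The ingredients have precedents. As in \cite{CO}, errors are propagated by the Lipschitz estimate of the contraction method \cite{Rosler,RR}. Using a variance bound near the origin and a first moment bound in the tails is the classical treatment of i.i.d.\ samples \cite{BGM}. For Poisson counts, an inequality of the form of our Proposition~\ref{P.scalar} was proved, by coupling, by Jiao, Han and Weissman \cite[Lemma 25]{JHW}. The moment bound uses the easiest case of Rosenthal's inequality \cite{Rosenthal}, in a recursion similar to those used for single generations in \cite{JO12,CO}. Our contribution is the direct argument that combines them, and every estimate it needs is proved below.

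Section~\ref{sec:recursion} contains the moment bound, and Section~\ref{sec:algorithm} recalls the algorithm. In Section~\ref{sec:convergence} we prove \eqref{eq:goal} and then deduce the consistency theorem of \cite{CO}.

\section{Linear recursions and their moments}\label{sec:recursion}

For a distribution function $F$, let $TF$ be the distribution function of $\sum_{r=1}^NC_rX_r+Q$, where the $X_r$ are i.i.d.\ with distribution $F$ and independent of the branching vector. It is convenient to start one step early, with $R^{(-1)}=0$. Then \eqref{eq:recursion} says that $F_k=TF_{k-1}$ for all $k\ge0$.

\begin{proposition}\label{P.moments}
Suppose that $E[|Q|^\beta]$ and $E[(\sum_{r=1}^N|C_r|)^\beta]$ are finite for some $\beta>1$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\rho_1<1$ and $\rho_\beta<1$;
\item[(ii)] $\beta=2$, $\rho_1=1$, $\rho_2<1$ and $E[Q]=0$.
\end{enumerate}
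Then $H_\alpha=\sup_{k\ge0}E[|R^{(k)}|^\alpha]$ is finite for every $\alpha\in(1,2)$ with $\alpha\le\beta$.
\end{proposition}

\begin{proof}
Assume (i). Then $\rho_\alpha<1$ by convexity of $s\mapsto\rho_s$. Also, $E[|R^{(k)}|]\le\rho_1E[|R^{(k-1)}|]+E[|Q|]$, so the first absolute moments are at most $a=E[|Q|]/(1-\rho_1)$.

Let $S=\sum_rY_r$ be a finite sum of independent nonnegative variables. The function $y^{\alpha-1}$ is subadditive, so $S^\alpha=\sum_rY_rS^{\alpha-1}\le\sum_rY_r^\alpha+\sum_rY_r(S-Y_r)^{\alpha-1}$. It is also increasing and concave, so independence and Jensen's inequality give
$$E[S^\alpha]\le\sum_rE[Y_r^\alpha]+\sum_rE[Y_r]\,(E[S])^{\alpha-1}=\sum_rE[Y_r^\alpha]+(E[S])^\alpha.$$
Apply this, conditionally on the branching vector, to $Y_0=|Q|$ and $Y_r=|C_rR_r^{(k-1)}|$, $1\le r\le N$. Taking expectations, we get
$$E\big[|R^{(k)}|^\alpha\big]\le\rho_\alpha E\big[|R^{(k-1)}|^\alpha\big]+b,\qquad b=E\Big[|Q|^\alpha+\Big(|Q|+a\sum_{r=1}^N|C_r|\Big)^\alpha\Big]<\infty.$$
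Hence $H_\alpha\le b/(1-\rho_\alpha)$.

Assume (ii). Conditioning on the branching vector shows inductively that $E[R^{(k)}]=0$ and $E[(R^{(k)})^2]=\rho_2E[(R^{(k-1)})^2]+E[Q^2]$, since the cross terms have conditional mean zero. Hence $H_\alpha\le(E[Q^2]/(1-\rho_2))^{\alpha/2}$.
\end{proof}

\section{The algorithm}\label{sec:algorithm}

Fix $m\ge1$. The algorithm of \cite{CO} produces pools $\mathcal P^{(k,m)}=(\hat R_1^{(k,m)},\dots,\hat R_m^{(k,m)})$ as follows.

\begin{enumerate}
\item Let $\mathcal P^{(-1,m)}$ consist of $m$ zeros.
\item For $k=0,1,2,\dots$, and independently for each $i=1,\dots,m$:
\begin{enumerate}
\item[i)] Generate a fresh copy $(Q_i,N_i,C_{(i,1)},C_{(i,2)},\dots)$ of the branching vector.
\item[ii)] Make $N_i$ independent uniform draws $\hat R_{(i,r)}^{(k-1,m)}$, with replacement, from $\mathcal P^{(k-1,m)}$, and set
$$\hat R_i^{(k,m)}=\sum_{r=1}^{N_i}C_{(i,r)}\hat R_{(i,r)}^{(k-1,m)}+Q_i.$$
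\end{enumerate}
\end{enumerate}

Thus $\mathcal P^{(0,m)}$ consists of i.i.d.\ copies of $Q$, which is the initialization used in \cite{CO}. Write
$$\hat F_{k,m}(x)=\frac1m\sum_{i=1}^m1(\hat R_i^{(k,m)}\le x),$$
so that $\hat F_{-1,m}=F_{-1}$. We need just one property of the update: given $\mathcal P^{(k-1,m)}$, the entries of $\mathcal P^{(k,m)}$ are i.i.d.\ with distribution function $T\hat F_{k-1,m}$.

\section{Convergence and consistency}\label{sec:convergence}

We begin with the distance and two of its standard properties.

\begin{definition}\label{D.distance}
For distribution functions $F$ and $G$ with finite first absolute moments, the Kantorovich-Rubinstein distance $d_1(F,G)$ is the infimum of $E[|X-Y|]$ over all random pairs $(X,Y)$ with marginals $F$ and $G$.
\end{definition}

The first property is the classical formula
\begin{equation}\label{eq:cdf}
d_1(F,G)=\int_{-\infty}^\infty|F(x)-G(x)|\,dx.
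\end{equation}
Indeed, $|X-Y|=\int|1(X\le x)-1(Y\le x)|\,dx$, and the integrand has mean at least $|F(x)-G(x)|$, with equality when $(X,Y)=(F^{-1}(U),G^{-1}(U))$ for $U$ uniform on $(0,1)$. The second is
\begin{equation}\label{eq:lipschitz}
d_1(TF,TG)\le\rho_1\,d_1(F,G).
\end{equation}
To see this, take i.i.d.\ copies $(X_r,Y_r)$ of any pair in Definition~\ref{D.distance}, independent of the branching vector. Then $d_1(TF,TG)\le E[|\sum_{r=1}^NC_r(X_r-Y_r)|]\le\rho_1E[|X-Y|]$.

The next inequality takes the place of the exact sample. Its point is that the last term depends only on the target $p$, and not on the actual mean $q$.

\begin{proposition}\label{P.scalar}
Let $Z\ge0$ have mean $q$ and variance at most $q/m$. Then, for every $p\ge0$,
$$E[|Z-p|]\le|q-p|+\min\left\{2p,\sqrt{p/m}\right\}.$$
\end{proposition}

\begin{proof}
Choose $\theta\in[0,1]$ with $\theta q=\min\{p,q\}$. By the triangle inequality,
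$$|Z-p|\le(1-\theta)Z+\theta|Z-q|+(p-\theta q).$$
The first and last terms have total mean $q+p-2\theta q=|q-p|$. The mean of the middle term is at most $2\theta q\le2p$, and it is also at most $\theta\sqrt{\var(Z)}\le\theta\sqrt{q/m}\le\sqrt{p/m}$.
\end{proof}

We can now prove Theorem 4.3 of \cite{CO}.

\begin{theorem}\label{T.main}
Assume the hypotheses of Proposition~\ref{P.moments}, and let $\alpha\in(1,2)$ satisfy $\alpha\le\beta$. Then, for all $k\ge0$ and $m\ge1$,
$$E\left[d_1(\hat F_{k,m},F_k)\right]\le K_\alpha m^{-1+1/\alpha}\sum_{i=0}^k\rho_1^i,\qquad\text{where }K_\alpha=\frac{4H_\alpha^{1/\alpha}}{(\alpha-1)(2-\alpha)}<\infty.$$
\end{theorem}

\begin{proof}
We may assume $H_\alpha>0$, since otherwise $Q=0$ a.s.\ and both sides vanish. Condition on $\mathcal P^{(k-1,m)}$ and put $G=T\hat F_{k-1,m}$. Then $m\hat F_{k,m}(x)$ is binomial with parameters $m$ and $G(x)$, so Proposition~\ref{P.scalar} applies to
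$$(Z,q,p)=\begin{cases}\big(\hat F_{k,m}(x),\,G(x),\,F_k(x)\big),&x<0,\\[2pt]
\big(1-\hat F_{k,m}(x),\,1-G(x),\,1-F_k(x)\big),&x>0.\end{cases}$$
In both cases $p\le H_\alpha|x|^{-\alpha}$ by Markov's inequality. With $t=(mH_\alpha)^{1/\alpha}$ this reads $p\le|x/t|^{-\alpha}/m$, and therefore
$$E\left[\left.|\hat F_{k,m}(x)-F_k(x)|\,\right|\mathcal P^{(k-1,m)}\right]\le|G(x)-F_k(x)|+\frac1m\min\left\{2|x/t|^{-\alpha},\,|x/t|^{-\alpha/2}\right\}.$$
Now integrate over $x$. By \eqref{eq:cdf} and \eqref{eq:lipschitz}, the first term on the right contributes
$$d_1(T\hat F_{k-1,m},TF_{k-1})\le\rho_1\,d_1(\hat F_{k-1,m},F_{k-1}),$$
and the second contributes at most
$$\frac{2t}{m}\left(\int_0^1y^{-\alpha/2}\,dy+\int_1^\infty2y^{-\alpha}\,dy\right)=\frac{4t}{m}\left(\frac1{2-\alpha}+\frac1{\alpha-1}\right)=K_\alpha m^{-1+1/\alpha}.$$
Taking expectations, and using Tonelli's theorem and \eqref{eq:cdf} on the left, we obtain
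$$E\left[d_1(\hat F_{k,m},F_k)\right]\le\rho_1E\left[d_1(\hat F_{k-1,m},F_{k-1})\right]+K_\alpha m^{-1+1/\alpha},\qquad k\ge0.$$
Since $\hat F_{-1,m}=F_{-1}$, the theorem follows by iteration.
\end{proof}

\begin{remark}\rm
The factor $\theta$ is what makes a direct argument possible. Without it, the sampling error would be governed by the tails of $G$, and hence by the moments of the pool. Unlike those of $R^{(k)}$, these need not be bounded in $k$. For example, let $N=2$, $C_1=C_2=1/2$, and let $Q$ be a symmetric random sign, so that (ii) holds. Given all the signs, the average of $\mathcal P^{(k,m)}$ has conditional mean equal to the sum of the $(k+1)m$ signs used so far, divided by $m$. By Jensen's inequality, $E[|\hat R_1^{(k,m)}|]\to\infty$ as $k\to\infty$, for every fixed $m$.
\end{remark}

The second theorem of Chen and Olvera-Cravioto \cite[Theorem 4.4]{CO} concerns averages over the pool. It follows from Theorem~\ref{T.main} by the classical device of enclosing a continuous function between two Lipschitz ones.

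\begin{theorem}\label{T.consistency}
Assume the hypotheses of Proposition~\ref{P.moments}. Let $h$ be a continuous function on $\mathbb R$ with $|h(x)|\le c(1+|x|)$ for some constant $c$. Then, for every $k\ge0$, as $m\to\infty$,
$$\frac1m\sum_{i=1}^mh(\hat R_i^{(k,m)})\longrightarrow E[h(R^{(k)})]$$
in $L^1$, and in particular in probability.
\end{theorem}

\begin{proof}
For $L>c$, set
$$h_L^-(x)=\inf_y\{h(y)+L|x-y|\},\qquad h_L^+(x)=\sup_y\{h(y)-L|x-y|\}.$$
Since $|h(y)|\le c(1+|x|)+c|x-y|$, both functions are bounded in absolute value by $c(1+|x|)$, and only points with $|x-y|\le2c(1+|x|)/(L-c)$ matter in the infimum and supremum. By continuity, $h_L^\pm\to h$ pointwise as $L\to\infty$. Moreover, the $h_L^\pm$ are $L$-Lipschitz and $h_L^-\le h\le h_L^+$, so Definition~\ref{D.distance} gives
$$\left|\int h\,d\hat F_{k,m}-\int h\,dF_k\right|\le L\,d_1(\hat F_{k,m},F_k)+\int(h_L^+-h_L^-)\,dF_k.$$
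Take expectations and let $m\to\infty$, using Theorem~\ref{T.main}. Then let $L\to\infty$, using dominated convergence.
\end{proof}

\end{document}
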